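# Decomposition-Invariant Conditional Gradient for General Polytopes without the Dimension Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition-invariant Frank-Wolfe methods converge linearly on polytopes without storing a pool of vertices. For an arbitrary polytope in $\mathbb R^n$, Bashiri and Zhang (2017) proved the bound $O(n\kappa D^2H_s\log\frac1\epsilon)$, where $s$ is the cardinality of the solution and $H_s$ is a condition number of the domain. Garber (2026) removed the factor $n$ when the only inequalities are sign constraints. We remove it for arbitrary inequalities. Our line search method stores a constant number of vectors and needs $O(\kappa D^2H_q\log\frac1\epsilon)$ linear optimizations. Here $q-1$ is the dimension of the optimal face, so $q=s$ for a generic solution. Neither strict complementarity nor knowledge of $\kappa$, $D$, $H_q$ or $q$ is required. A second method needs $O((n+\kappa D^2H_s)\log\frac1\epsilon)$ steps for every $s$, and in this bound $H_s$ can be replaced by an intrinsic constant that is often much smaller.

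## 1 Introduction

The Frank-Wolfe algorithm [FW, 1] accesses its domain only through linear optimization, and minimizes a smooth convex function to accuracy $\epsilon$ in $O(1/\epsilon)$ steps [2]. For strongly convex objectives on polytopes, away-steps [3] lead to linear convergence. The global rates of [4–6] depend on the geometry of the whole polytope and deteriorate with the dimension $n$. Rates governed by the optimal face are known under strict complementarity [7], and in terms of a local facial distance [8], which still contributes a factor $n$ on the unit cube. These rates are for methods that keep a list of vertices.

Garber and Meshi [9] dispensed with the list on simplex-like polytopes by taking the away-vertex from the smallest face that contains the iterate. Bashiri and Zhang [10] extended this decomposition-invariant approach to all polytopes. Their Theorem 3 shows that the away-step method with line search (AFW-2) needs

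$$O\left(n\,\kappa D^2H_s\log\tfrac1\epsilon\right)\tag{1}$$

steps. Here $\kappa$ is the condition number of the objective, $D$ is the diameter, the solution is a convex combination of $s$ vertices, and $H_s$ is recalled in §3.1. The factor $n$ counts *bad steps*, which are cut short by the boundary: one FW-step may enlarge the current face by $n$ dimensions, while a bad step may remove only one. This factor persists for the in-face method of [8]. The technique of [12] keeps bad steps out of the gradient count, but they still cost linear optimizations.

The closest work to ours is by Garber [11]. He obtains $O(\kappa D^2q\log\frac1\epsilon)$ under quadratic growth, with a parameter-free method, and notes that $q$ can be lowered to $s$. His polytope must be in *standard form*: all inequalities are sign constraints, scaled so that their positive values at vertices are at least one. The analysis uses the fact that the slacks are coordinates. Other polytopes have to be rewritten with slack variables, which can bring the dimension back through both $D$ and $\kappa$ (§4).

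The aim of this paper is to eliminate the multiplicative $n$ in (1) for the polytope as it is given. We make three contributions.

First, a buffered Frank-Wolfe method (BFW) attains $O(\kappa D^2H_q\log\frac1\epsilon)$ on *every* polytope (§3.3). Neither $n$ nor the number of inequalities enters the bound explicitly. We always have $s\le q$, with equality for almost every point of a given face, and in that case the bound is exactly (1) with $n$ deleted. The key observation is that $H_q$ also controls the dimension of a face obtained by thresholding the slacks (§3.2).

Second, the only tuning parameter of BFW can be found at run time, at an additive cost that does not depend on $\epsilon$ (§3.4).

Third, a pairwise method with a weighted away-oracle (WFW) needs $O((n+\kappa D^2\mu^2)\log\frac1\epsilon)$ steps (§3.5). The constant $\mu$ satisfies $\mu^2\le H_s$ and does not depend on how the polytope is described. This improves (1) also when $s<q$. Table 1 summarizes the comparison.

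| | AFW-2 [10] | Garber [11] | BFW | WFW |
|---|---|---|---|---|
| standard form | $n\kappa D^2s$ | $\kappa D^2s$ | $\kappa D^2q$ | $n+\kappa D^2\mu^2$ |
| pyramid $\mathcal R_k$ (§4) | $n\kappa ks^2$ | $\tilde\kappa ns$ | $\kappa kq^2$ | $n+\kappa ks^2$ |
| order polytope $\mathcal O$ (§4) | $\kappa n^2s^2$ | $\tilde\kappa n^2s$ | $\kappa nq^2$ | $\kappa n$ |
| arbitrary polytope | $n\kappa D^2H_s$ | $\tilde\kappa\tilde D^2s$ | $\kappa D^2H_q$ | $n+\kappa D^2\mu^2$ |

Table 1: Upper bounds on the number of linear optimizations, to be multiplied by $\log\frac1\epsilon$. A tilde marks a quantity measured after adding slack variables. Our methods are BFW and WFW.

Several ingredients have precedents. Lemma 2 adapts the mass transfer argument of [4, 9, 10]. Treating nearly tight constraints as tight goes back to [13], and merging vertices into one atom is used in restricted simplicial decomposition [14]. Waiving a penalty above a threshold resembles the capped-$\ell_1$ relaxation of [15]. The reciprocal-slack penalty of WFW is borrowed from augmentation algorithms for flows and integer programs [16, 17], and its halving rule is like that of [18]. A penalized oracle is also central to [11], where it compensates for enlarging the face. In WFW it serves instead to make the step long.

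## 2 Preliminaries and Algorithms

We minimize an $\alpha$-strongly convex and $\beta$-smooth function $f$ over a polytope

$$\mathcal P=\{x\in\mathbb R^n:\ \langle a_k,x\rangle\le b_k\ \ \forall k\in[m],\ \ Cx=d\}$$

of Euclidean diameter $D>0$. Let $\kappa=\beta/\alpha$, let $x^*$ be the minimizer, and let $h(x)=f(x)-f(x^*)$. Strong convexity gives

$$\|x-x^*\|^2\le 2h(x)/\alpha\qquad\forall x\in\mathcal P.\tag{2}$$

As in [10], each inequality is tight at some vertex and slack at another, and its *margin* $g_k$ is the least positive value of $b_k-\langle a_k,u\rangle$ over vertices $u$. Any positive lower bound may be used for $g_k$ throughout. For example, $g_k=1$ is valid if the data and vertices are integral.

**Parts of a point.** We identify $x\in\mathcal P$ with $(x,1)\in\mathbb R^{n+1}$ and pad gradients with a zero. Let $\mathcal K$ be the cone generated by $\mathcal P$, and write $r\preceq z$ if $z-r\in\mathcal K$. The *mass* and the *slacks* of $z=(\bar z,t)$ are the linear functions

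$$|z|:=t,\qquad \sigma_k(z):=(b_kt-\langle a_k,\bar z\rangle)/g_k.$$

At a vertex, every slack is either $0$ or at least $1$. For $z\in\mathcal K$ define

$$F(z):=\{v\in\mathcal P:\ \sigma_k(z)=0\Rightarrow\sigma_k(v)=0\ \ \forall k\},\qquad \operatorname{rk}(z):=\dim F(z)+1.$$

Thus $F(z)$ is the smallest face containing $z/|z|$, while $F(0)=\emptyset$ and $\operatorname{rk}(0)=0$. We set $\operatorname{cone}\emptyset=\{0\}$ and $q:=\operatorname{rk}(x^*)$.

**Property 1.** *Let $\mathcal L=\{(\bar z,t):C\bar z=td\}$.*

*a) $\mathcal K=\{z\in\mathcal L:\sigma_k(z)\ge0\ \forall k\}$.*

*b) Each $z\in\mathcal K$ is a nonnegative combination of at most $\operatorname{rk}(z)$ vertices of $F(z)$. If $0\preceq r\preceq z$, then $r\in\operatorname{cone}F(z)$.*

*c) For $u\in F(z)$, the largest $t$ with $tu\preceq z$ is $t(z,u):=\min_{k:\sigma_k(u)>0}\sigma_k(z)/\sigma_k(u)>0$, and $\operatorname{rk}(z-t(z,u)u)<\operatorname{rk}(z)$.*

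Proofs not given in the text are in Appendix A.

An *oracle call* returns an optimal vertex of a linear function on a face specified by tight constraints, or reports that the face is empty. This is the oracle of [10, 11]. It can be simulated by three linear optimizations over $\mathcal P$: two find the range of the function, and the third adds $M\sum_{k\in J}\sigma_k$ to it, where $J$ is the tight set and $M$ exceeds the length of that range.

**The buffered method.** BFW stores its iterate as a sum $x=c+z+y$ of three elements of $\mathcal K$. The away-oracle is applied only to the face of the *core* $c$. New vertices enter the *buffers* $z$ and $y$, each of which acts as a single atom in away-steps. The buffer $y$ accepts any vertex, but $z$ accepts only vertices of the thresholded face

$$G(x,\theta):=\{v\in\mathcal P:\ \sigma_k(x)\le\theta\Rightarrow\sigma_k(v)=0\ \ \forall k\},$$

which may be empty. Only $z$ is ever merged into the core. For $X=(c,z,y)$ and $V=(c',z',y')$, let

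$$\Phi(X):=f(x)+8\lambda|z|+18\lambda|y|,\qquad \pi(V):=\langle\nabla f(x),c'+z'+y'\rangle+8\lambda|z'|+18\lambda|y'|.$$

So $\Phi$ charges for the use of the buffers, and $\pi$ is its derivative at $X$.

---

**Algorithm 1:** Buffered Frank-Wolfe (**BFW**) with parameter $\vartheta>0$

1. Run plain FW with line search until $\max_{v\in\mathcal P}\langle\nabla f(x),x-v\rangle\le1/\vartheta$. Set $(c,z,y)\leftarrow(0,0,x)$ and $\theta\leftarrow1$.
2. **repeat** (each pass is an *epoch*)
3. &emsp; Set $\lambda\leftarrow\theta/\vartheta$, $J\leftarrow\{k:\sigma_k(x)\le\theta\}$ and $G\leftarrow G(x,\theta)$.
4. &emsp; **while** $\sigma_k(c)>0$ for some $k\in J$: find $u\in\arg\max_{F(c)}\sigma_k$ and move $t(c,u)u$ from $c$ to $y$.
5. &emsp; **loop**
6. &emsp;&emsp; Let $V^+$ minimize $\pi$ over $\{(0,v,0):v\in G\}\cup\{(0,0,v):v\in\mathcal P\}$.
7. &emsp;&emsp; Let $V^-$ maximize $\pi$ over $\{(u,0,0):u\in F(c)\}\cup\{(0,\frac z{|z|},0),(0,0,\frac y{|y|})\}$, omitting empty buffers.
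8. &emsp;&emsp; **if** $\pi(V^-)-\pi(V^+)\le\lambda$ **then** exit the loop.
9. &emsp;&emsp; Let $W$ be whichever of $V^+-X$ (FW-step) and $X-V^-$ (away-step) has smaller $\pi$.
10. &emsp;&emsp; Set $X\leftarrow X+\eta W$, where $\eta\ge0$ minimizes $\Phi(X+\eta W)$ subject to $X+\eta W\in\mathcal K^3$.
11. &emsp; Set $c\leftarrow c+z$, $z\leftarrow0$ and $\theta\leftarrow\theta/2$.

---

The total mass is always one, so $x$ is always feasible. A step takes one gradient, at most three oracle calls, one line search and $O(1)$ products with the constraint matrix. The working memory is $O(n+m)$.

**The weighted method.** WFW keeps only the iterate and one scalar. Given weights $\omega_k\ge0$, let

$$\ell_x(u):=\sum_{k:\sigma_k(x)>0}\omega_k\frac{\sigma_k(u)}{\sigma_k(x)}.$$

We call the weights *$\nu$-admissible* at $x$ if

$$\sum_k\omega_k\le\nu\qquad\text{and}\qquad \ell_x(u)\ge\max_{k:\sigma_k(x)>0}\frac{\sigma_k(u)}{\sigma_k(x)}\quad\forall u\in F(x).\tag{3}$$

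Unit weights are $m$-admissible, and $(n+1)$-admissible weights always exist (Lemma 7). The margins cancel in these ratios, so WFW does not need them.

---

**Algorithm 2:** Weighted pairwise Frank-Wolfe (**WFW**)

1. Take any $x\in\mathcal P$ and set $\tau\leftarrow\tau_0:=\max_{v\in\mathcal P}\langle\nabla f(x),x-v\rangle$. Stop if $\tau_0=0$.
2. **repeat**
3. &emsp; Find $v\in\arg\min_{\mathcal P}\langle\nabla f(x),\cdot\rangle$.
4. &emsp; With $\nu$-admissible weights, find $u\in\arg\max_{F(x)}\{\langle\nabla f(x),\cdot\rangle-\tau\ell_x(\cdot)\}$.
5. &emsp; Move $x$ along $v-u$ by line search in $\mathcal P$.
6. &emsp; **if** $f$ decreased by less than $\tau/2$ **then** $\tau\leftarrow\tau/2$.

---

## 3 Analysis

All constants hidden in $O(\cdot)$ are absolute, and we have not tried to optimize them.

### 3.1 Geometric Condition Numbers of a Polytope

The condition number of [10] is

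$$H_p:=\max_{S\subseteq[m],\ |S|\le p}\Big\|\sum_{k\in S}\frac{a_k}{g_k}\Big\|^2.$$

It is displayed there with $|S|=p$, but both its proof and its stated monotonicity in $p$ require $|S|\le p$. In standard form, $H_p\le p$. By the Cauchy-Schwarz inequality,

$$\sum_{k\in S}\big(\sigma_k(x)-\sigma_k(x')\big)\le\sqrt{H_p}\,\|x-x'\|\qquad\forall x,x'\in\mathcal P,\ |S|\le p.\tag{4}$$

**Lemma 1.** *We have $\sqrt{H_{jp}}\le j\sqrt{H_p}$ for positive integers $j,p$, and $q\le4D^2H_q$.*

The margins convert slack into mass. Suppose $r=\sum_{i=1}^pt_iu_i$ with $t_i>0$ and vertices $u_i$, and choose for each $i$ an index $k_i$ with $\sigma_{k_i}(u_i)>0$. Then $S=\{k_1,\dots,k_p\}$ satisfies

$$|r|=\sum_it_i\le\sum_it_i\sum_{k\in S}\sigma_k(u_i)=\sum_{k\in S}\sigma_k(r).\tag{5}$$

The next lemma reduces to Lemma 1 of [10] when $c=x$. What matters here is that the bound does not depend on the remainder $x-c$.

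**Lemma 2.** *Let $x,x'\in\mathcal P$, and let $c\preceq x$ be a nonnegative combination of at most $p$ vertices. There is an $r$ with*

$$0\preceq r\preceq c,\qquad c-r\preceq x',\qquad |r|\le\sqrt{H_p}\,\|x-x'\|.$$

For WFW we use the intrinsic constant

$$\mu:=\sup_{x\in\mathcal P,\ x\ne x^*}\frac{\min\{1-|c|:\ 0\preceq c,\ c\preceq x,\ c\preceq x^*\}}{\|x-x^*\|}.$$

**Corollary 1.** *If $x^*$ is a convex combination of $s$ vertices, then $\mu^2\le H_s$. Moreover, $1/\mu$ is at least the outer facial distance of [8], which is the least distance between a nonempty face of $F(x^*)$ and a nonempty face of $\mathcal P$ disjoint from it.*

### 3.2 The Thresholded Face

Without strict complementarity or a lower bound on the positive slacks of $x^*$, we cannot expect to identify the optimal face. A single threshold nevertheless gives a face that has low dimension and misses little of the mass of $x^*$.

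**Lemma 3.** *Suppose $x\in\mathcal P$ and $\sqrt{H_q}\,\|x-x^*\|\le q\theta$. Then $G=G(x,\theta)$ has the following properties.*

*a) $\dim G+1\le2q-1$.*

*b) Every $w$ with $0\preceq w\preceq x^*$ can be written as $w'+w''$, where $w'\in\operatorname{cone}G$, $w''\in\mathcal K$ and $|w''|\le2q\theta$.*

*Proof.* a) Let $Z=\{k:\sigma_k(x^*)=0\}$. If $q$ indices in $Z$ had $\sigma_k(x)>\theta$, then (4) would give $q\theta<\sqrt{H_q}\|x-x^*\|$. So there are at most $q-1$ such indices.

The space $\{z\in\mathcal L:\sigma_k(z)=0\ \forall k\in Z\}$ is the linear span of $F(x^*)$, because adding a small multiple of any of its elements to $x^*$ gives a point of $\operatorname{cone}F(x^*)$. Its dimension is therefore $q$. Deleting the equations with $\sigma_k(x)>\theta$ leaves a space of dimension at most $2q-1$, and that space contains $G$.

b) By Property 1b, $w$ is a combination of at most $q$ vertices. Let $w'$ collect the terms whose vertex is in $G$, and let $w''$ collect the rest. Each vertex outside $G$ has a positive slack at some $k$ with $\sigma_k(x)\le\theta$. By (5) and (4), a set $S$ of at most $q$ such indices satisfies

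$$|w''|\le\sum_{k\in S}\sigma_k(w'')\le\sum_{k\in S}\sigma_k(x^*)\le\sum_{k\in S}\sigma_k(x)+\sqrt{H_q}\,\|x-x^*\|\le2q\theta.\qquad\square$$

### 3.3 Analysis for Buffered Frank-Wolfe (BFW) on General Polytopes

We begin with the usual estimate for line search.

**Lemma 4.** *Consider a line search of either algorithm with initial slope $-\gamma<0$ and largest feasible step $\bar\eta$. Either it decreases its objective by at least $\gamma^2/(2\beta D^2)$, or it returns $\bar\eta$ and decreases its objective by at least $\gamma\bar\eta/2$.*

The exit test of the inner loop controls both the error and the mass of $y$.

**Lemma 5.** *Suppose the inner loop exits at $(c,z,y)$. Let $0\preceq r\preceq c$ and $x^*-(c-r)=w'+w''$, with $w'\in\operatorname{cone}G$ and $w''\in\mathcal K$. Then*

$$h(x)+9\lambda|y|\le\lambda\big(9|r|+|z|+10|w''|\big).\tag{6}$$

*Proof.* Write $\nabla=\nabla f(x)$ and $\pi^+=\pi(V^+)$. Since $r\in\operatorname{cone}F(c)$, lines 7 and 8 give

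$$\langle\nabla,r\rangle\le(\pi^++\lambda)|r|,\qquad\langle\nabla,z\rangle\le(\pi^+-7\lambda)|z|,\qquad\langle\nabla,y\rangle\le(\pi^+-17\lambda)|y|.$$

Line 6 gives

$$\langle\nabla,w'+w''\rangle\ge(\pi^+-8\lambda)(|w'|+|w''|)-10\lambda|w''|.$$

Now $x-x^*=r+z+y-w'-w''$, and hence $|w'|+|w''|=|r|+|z|+|y|$. When we substitute into $h(x)\le\langle\nabla,x-x^*\rangle$, the terms in $\pi^+$ cancel and (6) remains. $\square$

Define $\vartheta^*:=800H_q/(q\alpha)$.

**Lemma 6.** *Let $\vartheta\ge\vartheta^*$. Suppose an epoch starts with $\theta\le1$ and*

$$\operatorname{rk}(c)\le2q-1,\qquad h(x)+18\lambda|y|\le352\,q\theta\lambda.\tag{7}$$

*Then $\operatorname{rk}(c)\le2q-1$ and*

$$h(x)+8\lambda|z|+18\lambda|y|\le400\,q\theta\lambda\tag{8}$$

*hold throughout lines 4–10. The epoch makes $O(q\vartheta\beta D^2)$ oracle calls, and the next epoch also starts with (7).*

*Proof.* **Line 4.** Each pass leaves $x$ unchanged and lowers $\operatorname{rk}(c)$, so there are fewer than $2q$ passes. The vertex found has $\sigma_k(u)\ge1$, so the mass moved is $t(c,u)\le\sigma_k(c)\le\sigma_k(x)\le\theta$. Thus $18\lambda|y|$ grows by at most $36q\theta\lambda$, which gives (8). The inner loop does not increase $\Phi$, so (8) persists. By (2) and $\vartheta\ge\vartheta^*$, every iterate of the epoch satisfies

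$$H_q\|x-x^*\|^2\le800H_q\,q\theta\lambda/\alpha\le q^2\theta\vartheta\lambda=(q\theta)^2.\tag{9}$$

In particular, Lemma 3 applies to $G$.

After line 4 we have $c\in\operatorname{cone}G$. A step of the inner loop rescales $c$ and possibly subtracts a point of its face, so $F(c)$ never grows. Also $z$ stays in $\operatorname{cone}G$.

**The number of steps.** Call a step *bad* if it is an away-step of maximal length, and *good* otherwise. The two directions in line 9 add up to $V^+-V^-$, so the chosen one has slope below $-\lambda/2$. FW-steps have $\bar\eta=1$. By Lemma 4, a good step decreases $\Phi$ by at least $\min\{\lambda^2/(8\beta D^2),\lambda/4\}$. The left side of (8) is $\Phi-f(x^*)\ge0$, so the number of good steps is at most

$$3200\,q\vartheta\beta D^2+1600\,q\theta.$$

Now consider $\operatorname{rk}(c)$ plus the number of nonzero buffers. This integer starts at no more than $2q$. An FW-step raises it by at most one, and an away-step never raises it. A bad step lowers it, since it either empties a buffer or makes another constraint tight at $c$. So there are at most $2q$ more bad steps than good ones. Lemma 1 gives $\vartheta\beta D^2\ge200$, and the bound on oracle calls follows.

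**The next epoch.** At the exit, apply Lemma 2 with $x'=x^*$ and $p=2q$. By Lemma 1 and (9), it yields an $r$ with $|r|\le2q\theta$. The vector $w=x^*-(c-r)$ satisfies $0\preceq w\preceq x^*$, so Lemma 3b splits it with $|w''|\le2q\theta$. Finally, (8) gives $|z|\le50q\theta$. Lemma 5 now shows

$$h(x)+9\lambda|y|\le(18+50+20)\,q\theta\lambda=352\,q\cdot\frac\theta2\cdot\frac\lambda2.\tag{10}$$

This is the second part of (7) for the halved $\theta$ and $\lambda$. The new core $c+z$ lies in $\operatorname{cone}G$, so the first part follows from Lemma 3a. $\square$

**Theorem 1.** *On any polytope, BFW with $\vartheta\ge\vartheta^*$ finds a feasible $x$ with $h(x)\le\epsilon$ within*

$$O\left(\frac{\vartheta}{\vartheta^*}\,\kappa D^2H_q\,\log\Big(2+\frac{q\alpha D^2}{\epsilon}\Big)\right)$$

*oracle calls, gradient evaluations and line searches.*

*Proof.* After $t\ge1$ steps, plain FW with line search has $h\le2\beta D^2/(t+2)$ [2, Theorem 1]. So $h\le1/\vartheta$ after $O(\vartheta\beta D^2)$ steps. By Lemma 4, each further step of line 1 gains at least $\min\{1/(2\vartheta^2\beta D^2),1/(2\vartheta)\}$. Hence line 1 ends within $O(\vartheta\beta D^2)$ steps.

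At that point $c=0$, $\theta=1$ and $h(x)+18\lambda|y|\le19\lambda$, so (7) holds. Lemma 6 then applies to every epoch, and each costs $O(q\vartheta\beta D^2)=O(\frac{\vartheta}{\vartheta^*}\kappa D^2H_q)$. In the epoch with $\theta=2^{-j}$, (8) and Lemma 1 give

$$h(x)\le\frac{400q}{\vartheta}4^{-j}\le\frac{q^2\alpha}{2H_q}4^{-j}\le2q\alpha D^2\,4^{-j}.\qquad\square$$

### 3.4 Analysis for BFW with Unknown Parameters

Trying a grid of values of $\vartheta$ from scratch would multiply the rate by a logarithm. We avoid this by letting each trial resume from a checkpoint left by the previous ones.

Take a vertex $v$ and its FW-vertex $v'$. If they coincide, $v$ is optimal. Otherwise let $L:=\langle\nabla f(v)-\nabla f(v'),v-v'\rangle>0$. For each budget $B=2,4,8,\dots$, erase the checkpoint and try the values $\vartheta=2^i/L$ with integer $|i|\le\log_2B$ in turn, as follows.

a) If there is a checkpoint $(\hat c,\hat y,\hat\theta)$ with $\hat\theta\le1$, start BFW at line 2 with $(c,z,y)=(\hat c,0,\hat y)$ and $\theta=\hat\theta$. Otherwise start at line 1.

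b) Whenever the inner loop exits, reduce a copy $c'$ of $c$ to zero by repeatedly subtracting $t(c',u)u$ for a vertex $u\in F(c')$. Let $\bar c$ be the sum of the subtracted terms whose vertex lies in $G(x,B^3\theta)$.

c) Abandon the trial as soon as line 1, or one epoch together with b), would exceed $B$ oracle calls. Abandon it also if the inner loop exits with $|z|+|y|>B\theta$.

d) Otherwise *accept* the epoch and make $(\bar c,\ x-\bar c,\ B^4\theta)$ the checkpoint. Return $x$ if $19\lambda\le\epsilon$, and continue the trial at line 11 if not.

Only a constant number of vectors is stored.

**Theorem 2.** *Let $T=\kappa D^2H_q$. Without knowing $\alpha$, $\beta$, $D$, $q$ or $H_q$, this procedure returns a feasible $x$ with $h(x)\le\epsilon$ after*

$$O\left(T\log\Big(2+\frac{\beta D^2}{\epsilon}\Big)+T\log^2(2T)\right)$$

*oracle calls.*

### 3.5 Analysis for Weighted Pairwise Frank-Wolfe (WFW)

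When $s<q$, the number $H_q$ can be much larger than $H_s$. WFW covers this case. Its penalty steers the away-oracle to a vertex for which even a step that reaches the boundary makes enough progress.

**Lemma 7.** *At every $x\in\mathcal P$ there are $(n+1)$-admissible weights.*

These are optimal design weights for the slack ratios. They depend only on $x$ and the constraints, and need no oracle calls. An approximation with $\nu=2(n+1)$ can be computed by $O(\log m)$ rounds of leverage score computations [20]. This uses matrix factorizations, and is unnecessary if $m=O(n)$ or if explicit weights are available, as in §4.2.

**Theorem 3.** *WFW finds a feasible $x$ with $h(x)\le\epsilon$ within*

$$O\left((\nu+\kappa D^2\mu^2)\log\Big(2+\frac{\tau_0}{\epsilon}\Big)\right)$$

*steps. With the weights of Lemma 7, the first factor is $O(n+\kappa D^2H_s)$.*

*Proof.* Let $N=\max\{2\nu,8\kappa D^2\mu^2\}$. Taking $u=x$ in (3) shows $\nu\ge1$. We first prove that a step taken when $h:=h(x)\ge N\tau$ gains at least $\tau/2$.

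Take $c$ attaining the minimum in the definition of $\mu$. Then $r=x-c$ and $w=x^*-c$ lie in $\mathcal K$ and have the same mass $\delta$, where $0<\delta\le\mu\sqrt{2h/\alpha}$. Since $r\preceq x$, we have $r/\delta\in F(x)$ and $\ell_x(r)\le\ell_x(x)\le\nu$. Let $\gamma=\langle\nabla f(x),u-v\rangle$. Comparing $u$ with $r/\delta$ and $v$ with $w/\delta$ gives

$$\delta\big(\gamma-\tau\ell_x(u)\big)\ge\langle\nabla f(x),r-w\rangle-\tau\ell_x(r)\ge h-\tau\nu\ge h/2.$$

So $\gamma\ge h/(2\delta)$ and $\gamma\ge\tau\ell_x(u)$. By (3) and Property 1c, the largest feasible step satisfies $\bar\eta\ge t(x,u)\ge1/\ell_x(u)$. Therefore

$$\frac{\gamma^2}{2\beta D^2}\ge\frac{h}{16\kappa D^2\mu^2}\ge\frac\tau2\qquad\text{and}\qquad\frac{\gamma\bar\eta}2\ge\frac\tau2,$$

and Lemma 4 gives the claimed gain.

Let phase $j\ge0$ consist of the steps with $\tau=\tau_j:=2^{-j}\tau_0$. By the above, it ends with $h<N\tau_j$. It therefore starts with $h\le\min\{\tau_0,2N\tau_j\}$, and has at most $1+\min\{2^{j+1},4N\}$ steps. The phases with $2^j\le N$ have $O(N)$ steps in total. After $O(\log(2+\tau_0/\epsilon))$ further phases we have $N\tau_j\le\epsilon$. The last assertion of the theorem follows from Corollary 1. $\square$

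**Remark 1.** Theorems 1 and 3 use strong convexity only through (2), with $\alpha\le\beta$. They also extend to convex objectives with several minimizers, when (2) holds for the nearest one. Theorem 3 is unchanged if $\mu$ is replaced by its supremum over minimizers. Theorem 1 needs a proximal term, given in Appendix A.

## 4 Application to Polytopes with Coupled Inequalities

We evaluate the bounds on two families in which a variable takes part in many inequalities. In both, the vertices are binary, the margins equal one and $\|a_k\|^2\le2$. Adding up constraints that share a variable shows that $H_p=\Theta(p^2)$ for $p\le n+1$. The comparisons are between guarantees, and are not lower bounds for the earlier algorithms.

### 4.1 Selection with a Common Gate

For $2\le k\le n/2$ let

$$\mathcal R_k=\Big\{(x_0,x):\ 0\le x_i\le x_0\le1\ \ \forall i\in[n],\ \ \sum_{i=1}^nx_i=kx_0\Big\}.$$

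Its vertices are the origin and the binary points with $x_0=1$ and $k$ further ones, so $D^2=2k$. The bound (1) is proportional to $n$. So is the bound of [11], because the origin differs from every other vertex in $n-k$ of the slack variables $x_0-x_i$. BFW needs $O(\kappa kq^2\log\frac1\epsilon)$ oracle calls, independently of $n$.

### 4.2 Order Constraints

For even $n$, consider the domain that ranks one group of scores below another:

$$\mathcal O=\{x\in[0,1]^n:\ x_i\le x_j\ \text{ for all } i\le n/2<j\}.$$

Here $D^2=n$, and slack variables raise it to $\Theta(n^2)$. The average of the vertices $e_j$, $j>n/2$, is at distance $\sqrt{2/n}$ from the vertex $0$. By the facial distance formula of [6], the pyramidal width bound of [5] is thus also at least of order $\kappa n^2$.

In contrast, $\mu\le8$. By Corollary 1, it suffices to show that $F(x)$ and $F(x')$ meet whenever $\|x-x'\|_\infty<1/8$. If $\max_{i\le n/2}x_i\le1/2$, take the indicator vector of $\{l:x_l>3/4\}$. Otherwise take that of $\{l:x_l>1/4\}$. This vertex is tight at every box constraint that is tight at $x$ or $x'$. If an order constraint $(i,j)$ is tight at $x$ or $x'$, then $x_j-x_i<1/4$. The two entries of the vertex are then both $0$ in the first case and both $1$ in the second. So the vertex lies in both faces.

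Admissible weights are explicit. Let $i^*$ index a largest entry of $x$ in the lower group, and $j^*$ a smallest entry in the upper group. For $u\in\mathcal O$,

$$u_j-u_i\le(u_j-u_{i^*})+(u_{j^*}-u_i),\qquad x_j-x_i\ge\max\{x_j-x_{i^*},\ x_{j^*}-x_i\}.$$

Hence unit weights on the box constraints and on the order constraints involving $i^*$ or $j^*$ satisfy (3) with $\nu=3n$. WFW therefore needs $O(\kappa n\log\frac1\epsilon)$ steps wherever the solution lies. This saves a factor of order $ns^2$ over (1).

## 5 Future work

Our results concern two new algorithms, and do not decide whether the factor $n$ is necessary for AFW-2 itself. When $s<q$ we obtain the smaller of $\kappa D^2H_q$ and $n+\kappa D^2H_s$. We have not shown that $\kappa D^2H_s$ alone is attainable in that case for general inequalities. The constants of BFW are large, and neither method has been tested numerically.

## A Proofs

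*Proof of Property 1.* a) Elements of $\mathcal K$ clearly lie in $\mathcal L$ and have nonnegative slacks. Conversely, let $z\in\mathcal L$ have nonnegative slacks. If $|z|>0$, then $z/|z|\in\mathcal P$. If $|z|=0$, then $z$ is a recession direction of $\mathcal P$, so $z=0$. If $|z|=-t<0$, the previous case gives $z+tx=0$ for every $x\in\mathcal P$, contradicting $D>0$.

b) The first claim is Carathéodory's theorem in $F(z)$. The second follows from $0\le\sigma_k(r)\le\sigma_k(z)$.

c) The formula follows from a). After the subtraction, all constraints tight at $z$ remain tight and at least one more becomes tight. So the new face is a proper, possibly empty, face of $F(z)$. $\square$

*Proof of Lemma 1.* For the first claim, split $S$ into $j$ sets of size at most $p$ and use the triangle inequality.

For the second, note that $m\ge\dim\mathcal P+1\ge q$. Each $\sigma_k$ differs by at least one between two vertices, so $\|a_k/g_k\|\ge1/D$. Averaging over independent random signs shows that some signs satisfy $\|\sum_{k\le q}\pm a_k/g_k\|^2\ge q/D^2$. Separating the two signs bounds this norm by $2\sqrt{H_q}$. $\square$

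*Proof of Lemma 2.* Write $c=\sum_{i\le p}t_iu_i$. Among all $r=\sum_i\Delta_iu_i$ with $0\le\Delta_i\le t_i$ and $w:=x'-c+r\in\mathcal K$, choose one of least mass. The set of such $\Delta$ is compact and contains $\Delta=t$.

If $\Delta_i>0$, there is a $k_i$ with $\sigma_{k_i}(w)=0<\sigma_{k_i}(u_i)$, since otherwise Property 1a would allow us to decrease $\Delta_i$. For each of these indices,

$$\sigma_k(r)=\sigma_k(c)-\sigma_k(x')\le\sigma_k(x)-\sigma_k(x').$$

Now apply (5) and then (4). $\square$

*Proof of Corollary 1.* Apply Lemma 2 with $c=x=x^*$ and any $x'$. The vector $x^*-r$ is a common part of $x^*$ and $x'$ of mass $1-|r|$, so $\mu^2\le H_s$.

For the second claim, let $c$ attain the minimum for some $x\ne x^*$, and put $\delta=1-|c|>0$. The faces $F(x-c)$ and $F(x^*-c)\subseteq F(x^*)$ are disjoint, because by Property 1c a small multiple of a common point could be added to $c$. They contain $(x-c)/\delta$ and $(x^*-c)/\delta$ respectively, and the distance between these points is $\|x-x^*\|/\delta$. $\square$

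*Proof of Lemma 4.* In every case, $x$ moves along a difference of two points of $\mathcal P$, and any penalty is linear in the step $\eta$. By smoothness, the derivative of the objective at $\eta\in[0,\bar\eta]$ is at most $-\gamma+\beta D^2\eta$. If $\gamma/(\beta D^2)\le\bar\eta$, integrating up to $\gamma/(\beta D^2)$ gives the first alternative. Otherwise the derivative is negative on all of $[0,\bar\eta]$, and integrating up to $\bar\eta$ gives the second. $\square$

*Proof of Theorem 2.* Some constraint is tight at $v$ and not at $v'$, so (4) gives $\|v-v'\|^2\ge1/H_1$. Hence $\alpha/H_1\le L\le\beta D^2$ and $T\ge1$. With Lemma 1 this yields

$$\frac1{4T}\le\frac1q\le\vartheta^*L\le800T.\tag{11}$$

Every trial with budget $B$ has $L\theta/B\le\lambda\le BL\theta$.

**Correctness.** Lemma 5 holds for any $\vartheta$. Taking $w'=0$ shows that, at each exit of the inner loop,

$$h(x)\le19\lambda(|r|+|z|+|y|)\qquad\text{whenever }0\preceq r\preceq c\text{ and }c-r\preceq x^*.\tag{12}$$

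The choice $r=c$ gives $h(x)\le19\lambda$, so the returned point is $\epsilon$-accurate.

**The cost of one budget.** The first accepted epoch has $\theta=1$. Between consecutive accepted epochs of the same trial, $\theta$ is halved. Between consecutive accepted epochs of different trials it grows by a factor of at most $B^4$, and this happens at most $2\log_2B$ times. An accepted epoch with $\theta\le\epsilon/(19B\beta D^2)$ ends the procedure.

There are thus $O(\Lambda+\log^2B)$ accepted epochs, where $\Lambda=\log(2+\beta D^2/\epsilon)$. Each trial also has at most one execution of line 1 and one abandoned epoch. So budget $B$ costs $O(B(\Lambda+\log^2B))$ calls.

Since the budgets double, it remains to show that the procedure stops at any budget $B\ge C_0T$, for a sufficiently large absolute constant $C_0\ge1600$. By (11), the grid for such a budget contains some $\hat\vartheta\in[\vartheta^*,2\vartheta^*]$.

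**Every checkpoint is valid for $\hat\vartheta$.** Consider an accepted epoch of any trial with this budget, and let $\delta=\sqrt{H_q}\|x-x^*\|$ at its exit. Step b) has written $c$ as a combination of at most $B$ vertices. Lemmas 2 and 1 therefore give an $r$ as in (12) with $|r|\le B\delta$. Hence

$$h(x)\le19B^2L\theta(\delta+\theta),\qquad\delta^2\le\frac{2H_q}{\alpha}h(x)\le38B^2T\theta(\delta+\theta).$$

Either $\delta\le\theta$, or the second inequality gives $\delta\le76B^2T\theta$. In both cases $\delta\le B^3\theta$. Lemma 3a, with threshold $B^3\theta$, now shows that the checkpoint has $\operatorname{rk}(\hat c)\le2q-1$.

A term $tu$ omitted from $\bar c$ has $\sigma_k(u)\ge1$ for some $k$ with $\sigma_k(x)\le B^3\theta$. As $tu\preceq x$, we get $t\le B^3\theta$. Thus $|\hat y|\le B\theta+B^4\theta\le2\hat\theta$. With $\hat\lambda=\hat\theta/\hat\vartheta\ge L\hat\theta/B$, we also have

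$$h(x)\le38B^5L\theta^2\le B^7L\theta^2\le\hat\theta\hat\lambda.$$

So $h(x)+18\hat\lambda|\hat y|\le37\hat\theta\hat\lambda$, and the checkpoint satisfies (7).

**The trial with $\hat\vartheta$ succeeds.** It starts either from such a checkpoint or from line 1, which takes $O(T)$ calls and also establishes (7). By Lemma 6, each epoch takes $O(T)$ calls, step b) takes fewer than $2q\le8T$ calls, and $|z|+|y|\le50q\theta\le200T\theta$. For large enough $C_0$ the trial is never abandoned, so it runs until the procedure returns. $\square$

*Proof of Lemma 7.* We use the Kiefer-Wolfowitz theorem [19] in the following form. If finitely many linear functionals $\phi_k$ span the dual of a $p$-dimensional space, there are weights $\omega_k\ge0$ with sum $p$ such that

$$\max_k\phi_k(u)^2\le\sum_k\omega_k\phi_k(u)^2\qquad\text{for all }u.$$

Apply it on the linear span of $F(x)$, whose dimension is at most $n+1$, to the functionals $\phi_k=\sigma_k/\sigma_k(x)$ with $\sigma_k(x)>0$. They span the dual, since by Property 1a only the zero vector of $\mathcal L$ has all slacks zero. For $u\in F(x)$, the values $\phi_k(u)$ are nonnegative and not all zero. The right side above is then at most $\ell_x(u)\max_k\phi_k(u)$, and dividing by the maximum gives (3). $\square$

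*Proof of Remark 1.* For WFW, let $x^*$ at each step be the minimizer nearest to $x$. The proof of Theorem 3 is otherwise unchanged.

For BFW, let $q-1$ be the dimension of the smallest face containing all minimizers, and take $\vartheta\ge50\vartheta^*$. In an epoch that starts at $x_0$, replace $f$ by $\tilde f=f+\frac\alpha{32}\|\cdot-x_0\|^2$, which is $2\beta$-smooth. Let $x^*$ be the minimizer nearest to $x_0$. Lemma 3 only needs $\operatorname{rk}(x^*)\le q$.

In Lemma 6, replace $352$ and $400$ by $752$ and $800$, and put $E=800q\theta\lambda$. The bound $\Phi-f(x^*)\le E$ gives $\|x_0-x^*\|\le\sqrt{2E/\alpha}$ and $\|x-x_0\|\le4\sqrt{2E/\alpha}$, so (9) still holds. Lemma 5 applies with $h(x)$ replaced by $\tilde f(x)-\tilde f(x^*)\ge h(x)-E/16$. The constant in (10) becomes $18+100+20+50=188=752/4$, which closes the induction. The step counts change only by constant factors. $\square$
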